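# Converse Theorems for Conditional Empirical Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the rank nearest neighbor conditional empirical process for a real, continuously distributed covariate, without assuming that the conditional law is smooth. The kernel is continuous, symmetric, compactly supported and of the usual piecewise smooth type. Fix an argument of the conditional distribution function. At almost every point where the smoothing bias is monotone in the bandwidth, that function has an approximate second derivative in the covariate, and the bias has its classical expansion. For a given bandwidth sequence $a_n\downarrow0$ with $na_n\uparrow\infty$, a noncentered limit law can occur on a set of positive measure only if $a_n$ is asymptotic to a multiple of $n^{-1/5}$. Both facts follow from a differentiation theorem for locally integrable functions.

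*Key words and phrases.* Conditional empirical process, bias, bandwidth, approximate derivative, martingale.

## 1. Introduction and main results

Consider independent copies $(X_i,Y_i)$ of a vector $(X,Y)\in\mathbb R\times\mathbb R^d$, and put $m(\mathbf y|x)=\mathbb P(Y\le\mathbf y|X=x)$. With $F_n$ the empirical distribution function of the covariates, the rank nearest neighbor weights of Yang (1981) and Stute (1984) give the estimate

$$m_n(\mathbf y|x)=\sum_{i=1}^n w_i1_{\{Y_i\le\mathbf y\}},\qquad w_i=\frac1{na_n}K\Big(\frac{F_n(x)-F_n(X_i)}{a_n}\Big).$$

We suppose that $X$ has a continuous distribution. Since only ranks enter, we take $X$ to be uniform on $[0,1]$. Set

$$Z_n(\mathbf y|x)=(na_n)^{1/2}[m_n(\mathbf y|x)-m(\mathbf y|x)],\qquad \kappa=\int u^2K(u)\,du .$$

Let $B_0$ be the centered Gaussian process with covariance $[m(\mathbf y_1\wedge\mathbf y_2|x)-m(\mathbf y_1|x)m(\mathbf y_2|x)]\int K^2$, and let $\sigma^2$ be the variance of $B_0(\mathbf y)$.

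Stute (1986) assumed, among other conditions, that $m$ is twice continuously differentiable in $x$. For $na_n^5\to c\in[0,\infty)$ and almost all $x$, he found that $Z_n$ tends in distribution to

$$B_0^c(\mathbf y)=B_0(\mathbf y)+\tfrac12\sqrt c\,\kappa\,m''(\mathbf y|x).$$

Later invariance principles, such as those of Horváth and Yandell (1988) and Portier (2021), also use smoothness in $x$ to control the bias.

We ask whether anything takes the place of $B_0^c$ when $m$ is rough. One might expect a larger bias, still growing with the bandwidth, which a smaller bandwidth would balance against the noise. It turns out that this picture can be correct only on a null set.

**Assumption (K).** $K$ is an even probability density which vanishes outside $[-1,1]$ and whose restriction to $[0,1]$ is infinitely differentiable. For some integer $N\ge2$ we have $K\in C^{N-2}(\mathbb R)$ and $K^{(N-1)}(1-)\ne0$.

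This assumption is in force throughout. It covers the triangular, Epanechnikov, cosine, biweight, triweight and tricube kernels.

For a locally integrable $f$, write $K_a=a^{-1}K(\cdot/a)$ and

$$b_a(x)=K_a*f(x)-f(x).$$

When $f=m(\mathbf y|\cdot)$, extended by zero, we write $b_a(\mathbf y|x)$ for this smoothing bias. Put $\mu_n(\mathbf y|x)=(na_n)^{1/2}b_{a_n}(\mathbf y|x)$. If $T\subset\mathbb R^d$ is countable, Lemma 7 below shows that for almost all $x$, whenever $a_n\to0$ and $na_n\to\infty$,

$$Z_n(\cdot|x)-\mu_n(\cdot|x)\to B_0\quad\text{in finite-dimensional distributions on }T.\tag{1}$$

In our theorems, second derivatives are *approximate* derivatives. Thus $f''(x)$ exists if, for some $p$,

$$f(t)=f(x)+p(t-x)+\tfrac12f''(x)(t-x)^2+o((t-x)^2)$$

as $t\to x$ through a set of density one at $x$. We write $u\asymp v$ if $u/v$ is eventually bounded away from $0$ and $\infty$.

The first result replaces smoothness by the qualitative requirement that shrinking the bandwidth does not increase the bias.

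**Theorem 1.** *Fix $\mathbf y$. The following holds for almost all $x$. If $|b_a(\mathbf y|x)|$ is nondecreasing in $a$ on some interval $(0,a_0(x))$, then $m''(\mathbf y|x)$ exists, and $Z_n(\mathbf y|x)\to B_0^c(\mathbf y)$ in distribution for every sequence with $na_n\to\infty$ and $na_n^5\to c\in[0,\infty)$.*

The second result makes no assumption on the shape of the bias.

**Theorem 2.** *Fix $\mathbf y$ and a sequence with $a_n\downarrow0$ and $na_n\uparrow\infty$. The following holds for almost all $x$ at which $Z_n(\mathbf y|x)$ is stochastically bounded.*

(i) *If $na_n^5\asymp1$, then $m''(\mathbf y|x)$ exists and*

$$Z_n(\mathbf y|x)-\tfrac12(na_n^5)^{1/2}\kappa\,m''(\mathbf y|x)\to N(0,\sigma^2)\quad\text{in distribution}.$$

(ii) *Otherwise some subsequence of $Z_n(\mathbf y|x)$ tends to $N(0,\sigma^2)$ in distribution.*

It follows that Stute's limits are the only possible ones.

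**Corollary 3.** *Let $a_n\downarrow0$ and $na_n\uparrow\infty$, and let $T$ be countable. For almost all $x$ at which the finite-dimensional distributions of $Z_n(\cdot|x)$ on $T$ converge, the limit is $B_0^c$ if $na_n^5\to c\in(0,\infty)$, and is $B_0$ in every other case.*

**Proof.** By (1), $\mu_n(\mathbf y|x)$ has a finite limit for each $\mathbf y\in T$. In case (ii) of Theorem 2 this limit is zero. In case (i), $\mu_n=\frac12(na_n^5)^{1/2}\kappa m''+o(1)$, so either $na_n^5$ converges or $m''(\cdot|x)$ vanishes on $T$. □

With $T$ dense, this also identifies any limit with continuous paths in the Skorokhod space.

Behind these results is a theorem of real analysis. It applies equally to kernel density estimates, whose bias is exactly $b_a$.

**Theorem 4.** *Let $f$ be locally integrable on $\mathbb R$, and let $\varepsilon$ be positive and nondecreasing on $(0,\infty)$. Consider the following conditions, as $a\downarrow0$:*

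(a) *$a^{-1}\partial b_a(x)/\partial a$ is bounded from above or bounded from below;*

(b) *$b_a(x)=O(a^2)$;*

(c) *$|b_a(x)|\asymp\varepsilon(a)$.*

*At almost every $x$ satisfying at least one of them, $f''(x)$ exists and*

$$b_a(x)=\tfrac12\kappa f''(x)a^2+o(a^2).\tag{2}$$

*If* (c) *holds on a set of positive measure, then $\varepsilon(a)\asymp a^2$.*

Part (a) is a dichotomy. Almost everywhere, either (2) holds or $a^{-1}\partial b_a/\partial a$ oscillates between $-\infty$ and $+\infty$. Part (c) requires neither a power law nor convergence of $b_a/\varepsilon(a)$. Besides $a^\alpha$ with $\alpha\ne2$, it excludes exact orders such as $1/\log(1/a)$, $a^2\log\log(1/a)$ and $a^2/\log(1/a)$.

The closest results known to us are the following. Saturation theorems infer smoothness from a prescribed rate that holds in norm or throughout an interval; see Butzer and Nessel (1971) and Berens (1971). On arbitrary measurable sets, the models for (a) and (b) concern finite differences. They are Khintchine's (1927) one-sided theorem for the symmetric first difference, and the theorems of Marcinkiewicz and Zygmund (1936) and Ash (1967) on Riemann derivatives.

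As to (c), Castro, Llorente and Nicolau (2018) proved a law of the iterated logarithm which applies to $\int_a^1b_s(x)s^{-1-\alpha}ds$ when $f$ lies globally in the Hölder–Zygmund class of order $\alpha<2$. For such $f$, their theorem excludes $|b_a|\asymp a^\alpha$ almost everywhere. Mozolyako and Nicolau (2019) give related dimension bounds for Hölder functions. Theorem 4 assumes no such regularity. Its main difficulty is that $f$ is unrestricted off the set in question, although every window may meet the complement of that set.

Several devices in the proofs are borrowed. Reflection in points of a set of high density comes from Marcinkiewicz and Zygmund (1936) and Stein and Zygmund (1964). Passage to rescaled limits is in the spirit of Preiss (1987). The use of martingales with transition probabilities bounded below follows Gundy (1966).

## 2. Confidence intervals

Let $m_n^*=m_n/\sum_iw_i$ be the normalized estimate. By Lemma 7, $m_n^*-m_n=O_{\mathbb P}(1/(na_n))$, so the results above hold for $m_n^*$ too. Let $\Phi$ be the standard normal distribution function and $z=\Phi^{-1}(1-\alpha/2)$. Denote by $\pi_n(x)$ the probability that

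$$m_n^*(\mathbf y|x)\pm z\Big[m_n^*(\mathbf y|x)\big(1-m_n^*(\mathbf y|x)\big)(na_n)^{-1}\int K^2\Big]^{1/2}$$

covers $m(\mathbf y|x)$.

**Corollary 5.** *Fix $\mathbf y$. Let $a_n\downarrow0$ and $na_n\uparrow\infty$, and suppose that $na_n^5\asymp1$ fails. Then, for almost all $x$ with $0<m(\mathbf y|x)<1$,*

$$\limsup\pi_n(x)=1-\alpha\qquad\text{or}\qquad\liminf\pi_n(x)=0 .$$

*In particular, a limiting coverage probability is either nominal or zero.*

**Proof.** At Lebesgue points $m_n^*$ is consistent, and (1) gives

$$\pi_n=\Phi(z-\mu_n/\sigma)-\Phi(-z-\mu_n/\sigma)+o(1).$$

If $\mu_n$ is unbounded, the lower limit is zero. If it is bounded, Theorem 2(ii) provides a subsequence along which $\mu_n\to0$. □

## 3. Conditional quantiles

Take $d=1$ and put

$$Q_n(u|x)=(na_n)^{1/2}[m_n^{*-1}(u|x)-m^{-1}(u|x)].$$

The relevant value of $y$ now moves with $x$, and we must allow an exceptional set of levels $u$.

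**Theorem 6.** *Let $(X,Y)$ have a density $p$ that is continuous on $(0,1)\times\mathbb R$. Let $a_n\downarrow0$ and $na_n\uparrow\infty$, and suppose that $na_n^5$ has no limit in $(0,\infty)$. Then, for almost all $(x,u)\in(0,1)^2$, the only possible limit law of $Q_n(u|x)$ is centered normal, with variance $u(1-u)\int K^2/p(x,m^{-1}(u|x))^2$.*

**Proof.** Let $p(x,y)>0$, let $x$ be a Lebesgue point of $m(y|\cdot)$, and put $u=m(y|x)$. Apply Lemma 7 to the indicator of $(-\infty,y_n]$, where $y_n=y+s(na_n)^{-1/2}$. By continuity of $p$,

$$\mathbb P(Q_n(u|x)\le s)=\mathbb P(m_n^*(y_n|x)\ge u)=\Phi\big([\mu_n(y|x)+sp(x,y)]/\sigma\big)+o(1).$$

So $Q_n$ has a limit law only if $\mu_n(y|x)$ has a finite limit. By Corollary 3 and Fubini's theorem, this limit is zero for almost all $(x,y)$ at which it exists. Finally, $(X,m(Y|X))$ is uniform on the unit square. □

The conclusion can fail at every $x$ for a prescribed level $u$. Let $Y=X+e$, where $e$ is independent of $X$, has a continuous density, and satisfies $\mathbb P(e\le t)=u+t+|t|^{3/2}$ near $t=0$. The $u$ quantile is $y=x$, and there $b_a(y|x)=a^{3/2}\int|t|^{3/2}K(t)\,dt$. Hence $a_n=n^{-1/4}$ produces a noncentered limit.

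## 4. Lemmas and proofs

We begin with a version of the central limit theorem of Stute (1984) that needs only $na_n\to\infty$.

**Lemma 7.** *Let $0<x<1$, $a_n\to0$ and $k=na_n\to\infty$. Let $\varphi_n$ be uniformly bounded Borel functions, and let $f_n(t)$ and $v_n(t)$ be the mean and variance of $\varphi_n(Y)$ given $X=t$. Suppose that, for some constants $p$ and $v$,*

$$a_n^{-1}\int_{|t-x|\le2a_n}\big(|f_n(t)-p|+|v_n(t)-v|\big)\,dt\to0 .$$

*Then $\sum w_i=1+O_{\mathbb P}(1/k)$, and*

$$k^{1/2}\Big[\sum w_i\varphi_n(Y_i)-K_{a_n}*f_n(x)\Big]\to N\Big(0,v\int K^2\Big)\quad\text{in distribution}.$$

**Proof.** Let $I=[x-2a_n,x+2a_n]$. Doob's inequality for the uniform empirical process gives

$$\sup_{t\in I}|F_n(x)-F_n(t)-(x-t)|=O_{\mathbb P}(a_nk^{-1/2}).$$

Hence, with probability tending to one, $w_i=0$ for $X_i\notin I$, and the nonzero weights are the nonzero numbers $K(j/k)/k$, $j\in\mathbb Z$. Since $K$ is Lipschitz, we then have $\sum w_i=1+O(1/k)$ and $k\sum w_i^2\to\int K^2$. Also $\max_i|w_i-w_i'|=O_{\mathbb P}(k^{-3/2})$, where $w_i'=k^{-1}K((x-X_i)/a_n)$.

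Write $\sum w_i\varphi_n(Y_i)$ as

$$\sum w_i[\varphi_n(Y_i)-f_n(X_i)]+\sum(w_i-w_i')[f_n(X_i)-p]+\sum w_i'[f_n(X_i)-p]+p\sum w_i .$$

By hypothesis, $\sum_{X_i\in I}(|f_n(X_i)-p|+|v_n(X_i)-v|)=o_{\mathbb P}(k)$. So the second term is $o_{\mathbb P}(k^{-1/2})$. The third has mean $K_{a_n}*f_n(x)-p$ and variance $o(1/k)$.

Given the covariates, $k^{1/2}$ times the first term is a sum of independent centered variables of size $O(k^{-1/2})$. Its conditional variance tends to $v\int K^2$ in probability, and Lindeberg's theorem applies. □

The Cramér–Wold device now gives (1) at every common Lebesgue point of the functions $m(\mathbf y_1\wedge\mathbf y_2|\cdot)$, $\mathbf y_1,\mathbf y_2\in T$.

**Proof of Theorems 1 and 2, given Theorem 4.** The bias is continuously differentiable in $a>0$. If $|b_a|$ is nondecreasing near zero, then $b_a$ is monotone there and (a) holds. Theorem 1 follows from (1) and (2).

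For Theorem 2, note that by (1) stochastic boundedness means that $\mu_n$ is bounded. For small $a$, let $n=n(a)$ be the last index with $a_n\ge a$, and put $\varepsilon(a)=(na_n)^{-1/2}$. This function is nondecreasing. Since $a_n\ge a>a_{n+1}\ge na_n/(n+1)$,

$$|b_a-b_{a_n}|\le\|K_a-K_{a_n}\|_1=O(1/n)=o(\varepsilon(a)).$$

Thus $b_a/\varepsilon(a)=\mu_{n(a)}+o(1)$. In case (i) we obtain (b), and the assertion follows from (1) and (2).

In case (ii), suppose that $|\mu_n|\asymp1$ on a set of positive measure. Then (c) holds on this set, so $|b_a|\asymp a^2$ there. This gives $na_n^5\asymp1$, a contradiction. Hence $\liminf|\mu_n|=0$ almost everywhere that $\mu_n$ is bounded. □

We turn to Theorem 4. Lebesgue measure is denoted by $|E|$, and $C$ is a constant that may change from line to line. Let $G$ be an $N$-fold primitive of $f$. By (K), the distribution $K^{(N)}$ is a finite measure, and $\gamma=(-1)^{N-1}K^{(N-1)}(1-)$ is positive. We have

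$$K_a*f(x)=(-a)^{-N}\int G(x+at)\,K^{(N)}(dt).\tag{3}$$

With the convention $G^{(N)}(x)=f(x)$, define

$$R_x(s)=G(x+s)+(-1)^NG(x-s)-2\sum_{\substack{0\le j\le N\\ N-j\text{ even}}}G^{(j)}(x)\frac{s^j}{j!}.\tag{4}$$

This is the $N$-fold integral, from $0$, of $f(x+s)+f(x-s)-2f(x)$. Integration by parts on $(0,1)$ therefore gives

$$a^Nb_a(x)=\gamma R_x(a)+(-1)^N\int_0^1R_x(at)K^{(N)}(t)\,dt,\tag{5}$$

where $K^{(N)}(t)$ is the ordinary derivative. Let $\mathscr P$ be the space of polynomials of degree at most $N+1$, and put

$$\omega(x,h)=h^{-N-2}\min_{p\in\mathscr P}\ \sup_{|t-x|\le h}|G(t)-p(t)| .$$

Adding an element of $\mathscr P$ to $G$ changes none of $b_a$, $R_x$ and $\omega$. Call $x$ *regular* if $\omega(x,h)$ stays bounded as $h\to0$.

**Lemma 8.** *At almost every regular point, $f''(x)$ exists and* (2) *holds.*

**Proof.** Let $x$ be regular, and let $p_j$ be the minimizing polynomial for $h=2^{-j}$. The coefficient of $(t-x)^i$ in $p_j-p_{j+1}$ is $O(2^{-j(N+2-i)})$. So $p_j$ converges to some $p\in\mathscr P$, and $G(t)-p(t)=O(|t-x|^{N+2})$.

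We use two classical facts, due to Marcinkiewicz and Zygmund (1936) and Marcinkiewicz (1936); see Zygmund (1959, Chapter XI, Section 4). Suppose that at each point $x$ of a measurable set, a continuous function differs from some polynomial of degree less than $r$ by $O(|t-x|^r)$. Then at almost every point of the set it differs from a polynomial of degree at most $r$ by $o(|t-x|^r)$. Moreover, up to a null set, the set is a countable union of closed sets on each of which the function agrees with a $C^r$ function.

Thus, at almost every regular point,

$$G(x+s)=\sum_{i\le N+2}g_i(x)s^i/i!+o(|s|^{N+2}).$$

At Lebesgue points of $f$ we have $g_i=G^{(i)}$ for $i\le N$. If $G=\tilde G\in C^{N+2}$ on one of the closed sets, then $g_i=\tilde G^{(i)}$ at its density points where the expansion holds. Hence $f$ agrees almost everywhere on that set with the $C^2$ function $\tilde G^{(N)}$, and $f''=g_{N+2}$ almost everywhere on it.

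Finally, $R_x(s)=2f''(x)s^{N+2}/(N+2)!+o(|s|^{N+2})$. The main term is the one belonging to the quadratic $\frac12f''(x)(t-x)^2$, so (5) yields (2). □

Next we introduce a martingale. Fix an even integer $M\ge N+3$, and let $\phi$ be the density of a sum of $M$ independent uniform variables on $[-\frac12,\frac12]$. Then $\phi^{(N+2)}$ is bounded and $\sum_{i\in\mathbb Z}\phi(t-i)=1$. With $\phi_h=h^{-1}\phi(\cdot/h)$, put

$$D(y,h)=(\phi_h)^{(N+2)}*G(y).$$

This is a local average of the distributional second derivative of $f$.

Let $\zeta_1,\zeta_2,\dots$ be independent, each the sum of $M$ independent fair choices of $\pm\frac12$. Given $x_0$ and $h_0>0$, set

$$h_j=2^{-j}h_0,\qquad S_j=x_0+\sum_{i=1}^jh_i\zeta_i,\qquad D_j=D(S_j,h_j).$$

Splitting each uniform distribution into its two halves shows that $D(y,2h)=\mathbb E D(y+h\zeta_1,h)$. So $D_j$ is a martingale for $\mathscr F_j=\sigma(\zeta_1,\dots,\zeta_j)$. We have $S_j\in x_0+h_j\mathbb Z$ and $|S_i-S_j|\le Mh_j/2$ for $i\ge j$. The limit $S_\infty$ has density $\phi_{h_0}(\cdot-x_0)$, which is at most $1/h_0$.

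For part (a), let $\psi(t)=-(tK(t))'$ and $\psi_a=a^{-1}\psi(\cdot/a)$. Then $a\,\partial b_a/\partial a=\psi_a*f$. The function $\psi$ is even, with $\int\psi=0$ and $\int t^2\psi=2\kappa$.

**Lemma 9.** *For each $\eta>0$ there is a $\delta>0$ with the following property. Suppose that $|G|\le1$ on $[-1,1]$, that $|[-1,1]\setminus E|\le\delta$, and that $\psi_s*f(t)\ge0$ whenever $t\in E$ and $[t-s,t+s]\subset[-1,1]$. Then there is a function $\Gamma$ on $(-1,1)$ such that $\Gamma^{(N)}$ is convex and $|G-\Gamma|\le\eta$ on $[-0.9,0.9]$.*

**Proof.** Take a sequence of pairs $(G,E)$ satisfying the hypotheses with $\delta\to0$. It suffices to find a subsequence that converges locally uniformly to such a $\Gamma$. We omit the index of the sequence.

The measure $\psi^{(N-1)}=-tK^{(N)}-NK^{(N-1)}$ consists of atoms at $\pm1$ and a density of bounded variation. Integrating by parts, and using $|G|\le1$, we get

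$$s^{N-1}\psi_s*f(t)=\gamma\,[G'(t+s)-(-1)^NG'(t-s)]+O(1/s).\tag{6}$$

Hence

$$G'(v)-(-1)^NG'(u)\ge-\frac C{v-u}\quad\text{if }-1\le u<v\le1\text{ and }\frac{u+v}2\in E.\tag{7}$$

Suppose that $N$ is even, and fix $r>0$. If $v-u\ge r$ and $\delta<r/12$, the middle third of $[u,v]$ contains a point $w$ with $(u+w)/2\in E$ and $(w+v)/2\in E$. Two applications of (7) give $G'(v)\ge G'(u)-C/r$. Average this over $u\in[v-2r,v-r]$, and separately over $v\in[u+r,u+2r]$. We obtain $|G'|\le C/r$ on $[-1+2r,1-2r]$.

Suppose that $N$ is odd. Let $-L=G'(u)$ be the minimum of $G'$ on $[-1,1]$. Let $J$ be whichever of $[-1,-\frac12]$ and $[\frac12,1]$ is farther from $u$. By (7), $G'\ge L-C$ on $J$ outside a set of measure $2\delta\le\frac18$. If $L\ge C$, then

$$2\ge\int_JG'\ge\tfrac38(L-C)-\tfrac18L .$$

So $L$ is bounded above.

In both cases $G'$ is, along the sequence, bounded below on compact subsets of $(-1,1)$. By (6), for fixed $s$, so is $\psi_s*f$ on compact subsets of $(-1+s,1-s)$. Helly's theorem gives a subsequence with $G\to\Gamma$ pointwise on $(-1,1)$.

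Since $\psi_s*f\ge0$ outside a set whose measure tends to zero, $\psi_s*\Gamma^{(N)}\ge0$ as a distribution. Dividing by $s^2$ and letting $s\to0$ gives $\Gamma^{(N+2)}\ge0$. In particular, $\Gamma$ agrees almost everywhere with a continuous function. Locally, the functions $G$ and $\Gamma$ become monotone after adding a fixed linear function. So $\Gamma$ is itself continuous, and the convergence is locally uniform. □

**Proof of Theorem 4(a).** Adding $Ct^2$ to $f$ adds $2C\kappa$ to $a^{-1}\partial b_a/\partial a$ and does not affect regularity. After a countable decomposition and a possible change of sign, we may thus assume that

$$\psi_a*f(x)\ge0\qquad(x\in E,\ a\le a_0).$$

By Lemma 8 it is enough to show that the set $E^*$ of irregular points of $E$ is null. Suppose instead that $x_0$ is a density point of $E^*$.

Put $A=10M$. Take a small $\eta$, the corresponding $\delta$ from Lemma 9, a number $h_0\le a_0/A$ and a level $\lambda>0$. In this proof, constants depend on $K$ and $M$ only. A *node* is a pair $(y,h_j)$ with $y\in x_0+h_j\mathbb Z$ and $|y-x_0|\le Mh_0$. The node $(y,h)$ is *dense* if $|[y-Ah,y+Ah]\setminus E|\le\delta Ah$.

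*Step 1: a large $\omega$ produces a large positive $D$ nearby.* Let $(y',2h)$ be dense, with $\omega(y',2Ah)\le\lambda$, and let $|y-y'|\le Mh/2$. After rescaling, Lemma 9 gives a function $\Gamma$ for which $\nu=\Gamma^{(N+2)}$ is a positive measure and

$$|G-\Gamma|\le\eta\lambda(2Ah)^{N+2}\quad\text{on }[y'-1.8Ah,\ y'+1.8Ah].$$

Hence $|D(z,h)-\phi_h*\nu(z)|\le C\eta\lambda$ for $|z-y|\le(A+M)h$. In particular,

$$D(y,h)\ge-C\eta\lambda.\tag{8}$$

Suppose also that $\omega(y,Ah)>\lambda$. For small $\eta$, Taylor's formula for $\Gamma$ gives

$$\lambda/2\le Ch^{-1}\nu([y-Ah,y+Ah])\le C\sum_z\phi_h*\nu(z),$$

where $z$ runs through the points of $x_0+h\mathbb Z$ within $(A+M)h$ of $y$. So there is a constant $c_1>0$ such that, for all small $\eta$,

$$D(z,h)\ge c_1\lambda\quad\text{for one of these points }z.\tag{9}$$

*Step 2: a covering.* Call a node $(y,h)$ *terminal* if it is not dense or if $D(y,h)\ge c_1\lambda$. Call it *marked* if it is terminal or if $\omega(y,Ah)>\lambda$. If $h_0$ is small and then $\lambda$ is large, no node with $h\ge h_0/(100A)$ is marked. Call a marked node $(y,h)$ *primary* if there is no marked node $(y',h')$ with $h'>h$ and $|y-y'|\le Ah'$.

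Let $x\in E^*$ with $|x-x_0|\le h_0/8$. Since $x$ is irregular, there is a marked node $(y,h)$ with $|x-y|\le h$. Passing repeatedly to coarser marked nodes, we reach a primary node $(y,h)$ with $|x-y|\le2Ah$. The nearest node at scale $2h$ is unmarked. So either $(y,h)$ is terminal or (9) applies. In both cases there is a terminal node $(z,h)$ with $|z-y|\le(A+M)h$. It satisfies $|x-z|\le4Ah$ and $|z-x_0|\le h_0/4$. Let $\mathscr N$ be the set of terminal nodes obtained in this way.

Let $\tau$ be the first $j$ for which $(S_j,h_j)$ is marked. If $(S_j,h_j)=(z,h)\in\mathscr N$, then for $i<j$ the associated primary node $(y,h)$ satisfies

$$|S_i-y|\le Mh_i/2+(A+M)h\le Ah_i .$$

Therefore $\tau=j$. Visits to different nodes of $\mathscr N$ are thus disjoint events.

Each visit has probability at least $(8M)^{-M}h/h_0$. Indeed, $S_j-x_0$ is a sum of $M$ independent variables, uniform on $h(\mathbb Z+\frac12)\cap(-h_0/2,h_0/2)$. With probability at least $(8M)^{-M}$, the first $M-1$ of them are all at most $h_0/(8M)$ in modulus. The last one then takes the required value with probability $h/h_0$. It follows that

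$$h_0^{-1}\big|E^*\cap[x_0-h_0/8,x_0+h_0/8]\big|\le C\,\mathbb P\big(\tau<\infty,\ (S_\tau,h_\tau)\text{ terminal}\big).\tag{10}$$

*Step 3: optional stopping.* We have $\tau\ge1$, and (8) gives $D_{j\wedge\tau}\ge-C\eta\lambda$ for $j\ge1$. Since $\mathbb ED_{j\wedge\tau}=D_0$,

$$\mathbb P(\tau<\infty,\ D_\tau\ge c_1\lambda)\le C(\eta+|D_0|/\lambda).$$

Let $I=[x_0-2Ah_0,x_0+2Ah_0]$. If $(S_\tau,h_\tau)$ is not dense, the uncentered Hardy–Littlewood maximal function of $1_{I\setminus E}$ exceeds $\delta/2$ at $S_\infty$. This has probability at most $C|I\setminus E|/(\delta h_0)$.

Insert both bounds in (10). Let $\lambda\to\infty$ and then $h_0\to0$. We obtain $\frac14\le C\eta$, which is false for small $\eta$. □

For (b) and (c) we have to solve (5) for $R_x$. A bound on the bias at a single point need not suffice, but a bound at four points in arithmetic progression does.

**Lemma 10.** *Let $x+ir$, $i=0,1,2,3$, be Lebesgue points of $f$ at which $|b_s|\le\theta$ for all $s\le3r$. Then $|R_x(s)|\le C\theta r^N$ for $|s|\le r$, where $C$ depends only on $K$.*

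**Proof.** By scaling, let $3r=\theta=1$. For $\rho\in L^1(0,1)$ put

$$T_\rho w(a)=\int_0^1w(at)\rho(t)\,dt,\qquad\hat\rho(z)=\int_0^1t^z\rho(t)\,dt .$$

These operators act on bounded continuous functions on $(0,1]$, and composition corresponds to multiplication of the transforms. The function $w(a)=a^{-N}R_x(a)$ is bounded, because $x$ is a Lebesgue point. Equation (5) reads

$$(I+T_\ell)w(a)=b_a(x)/\gamma,\qquad\ell(t)=(-t)^NK^{(N)}(t)/\gamma .$$

Integration by parts gives $\hat\ell(z)=O(|z+1|^{-1})$ for $\operatorname{Re}z\ge-\frac12$, and

$$1+\hat\ell(z)=\gamma^{-1}(z+1)\cdots(z+N)\int_0^1t^zK(t)\,dt .$$

So $1+\hat\ell$ has finitely many zeros in this half-plane. None is real, since $K\ge0$. Let $z_1,\dots,z_J$ be the zeros with nonnegative real part, counted with multiplicity, and put $q(z)=\prod_j(z-z_j)$.

For some $\eta>0$, the function

$$q(z)(z+1)^{-J}(1+\hat\ell(z))^{-1}-1$$

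is analytic and $O(|z+1|^{-1})$ for $\operatorname{Re}z\ge-\eta$. By the Paley–Wiener theorem it is the Laplace transform of a function whose product with $e^{\eta u}$ lies in $L^2(0,\infty)$. Hence it equals $\hat\rho$ for some $\rho\in L^1(0,1)$.

Let $\vartheta=a\,d/da$. The operator $T_1$ has transform $(z+1)^{-1}$, and $(\vartheta+1)T_1=I$. Expanding $q$ in powers of $z+1$, we see that $v=T_1^Jw$ satisfies the Euler equation

$$q(\vartheta)v=(I+T_\rho)(I+T_\ell)w .$$

The right side is bounded by $C$. Write $v=v_0+v_1$, where $q(\vartheta)v_0=0$ and $v_1$ has zero initial data at $a=1$. Since $\operatorname{Re}z_j\ge0$, variation of constants gives $|\vartheta^iv_1(a)|\le C(1+|\log a|)^J$ for $i\le J$. As $w=(\vartheta+1)^Jv$, we conclude that

$$|R_x-u_0|\le C\quad\text{on }[-1,1]$$

for some $u_0\in V$. Here $V$ is the finite-dimensional space of functions $s^Nu(|s|)$ with $q(\vartheta)u=0$. In the same way, $|R_{x+ir}-u_i|\le C$ with $u_i\in V$. If $J=0$, then $V=\{0\}$ and we are done.

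In general, the values of $G$ depending on $s$ cancel in

$$R_x(s)-R_{x+r}(s+r)-R_{x+2r}(s-2r)+R_{x+3r}(s-r).$$

By (4), this expression is a polynomial of degree at most $N$. So on $[-r/2,r/2]$ the function $u_0$ is within $C$ of the space $W$ spanned by these polynomials and by three translates of $V$. The space $W$ is finite-dimensional, and its elements are smooth on this interval.

No nonzero $u\in V$ is smooth at zero. Indeed, $q(\vartheta-N)u=0$ and $q$ has no real zero, so all Taylor coefficients of a smooth $u$ would vanish. But a nonzero solution of an Euler equation cannot vanish to infinite order together with its derivatives. Thus $V\cap W=\{0\}$, and the distance to $W$ is a norm on $V$. All norms on $V$ are equivalent, so $|u_0|\le C$ on $[-1,1]$. □

Consider now the set where $b_a=O(\varepsilon(a))$. Up to a null set, it is a countable union of compact sets $E_0$ of Lebesgue points on which this bound is uniform. If $x\in E_0$ is a density point of $E_0$, then for every small $s>0$ there is an $r\in[s,2s]$ with $x+r,x+2r,x+3r\in E_0$. Apply Lemma 10 and decompose once more. It then suffices to treat compact sets $E$ for which

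$$|b_s(x)|\le C\varepsilon(s),\qquad|R_x(\pm s)|\le Cs^N\varepsilon(6s)\qquad(x\in E,\ 0<s\le s_0).\tag{11}$$

Fix a density point $x_0$ of $E$ and put

$$E_a=\frac{E-x_0}a,\qquad G_a(t)=\frac{G(x_0+at)}{a^N\varepsilon(a)}-p_a(t),\qquad f_a=G_a^{(N)},$$

where $p_a\in\mathscr P$ minimizes $\sup_{[-1,1]}|G_a|$. Then $1_{E_a}\to1$ locally in $L^1$ as $a\to0$. In the next two lemmas $R_t$ is formed from $G_a$. For small $a$, (11) gives

$$|R_t(s)|\le C|s|^N\qquad(t\in E_a,\ |s|\le\tfrac16).\tag{12}$$

Write $\Delta_hg(t)=g(t+h/2)-g(t-h/2)$. From (4) we get the reflection identities

$$\Delta_h^{N+2}G_a(y)=\Delta_h^{N+2}R_{y+s}(s)-\tfrac12\Delta_h^{N+2}R_{y+2s}(0),\tag{13}$$

$$\Delta_h^NG_a(y)=h^N[2f_a(y+s)-f_a(y+2s)]+\Delta_h^NR_{y+s}(s)-\tfrac12\Delta_h^NR_{y+2s}(0).\tag{14}$$

Put $h_*=1/(6N+12)$.

**Lemma 11.** *Under* (11), *the functions $G_a$ stay uniformly bounded on each bounded interval as $a\to0$.*

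**Proof.** Fix $L\ge1$. For small $a$ and every $|y|\le L$, there is an $s\in(0,\frac1{12})$ with $y+s,y+2s\in E_a$. By (12) and (13), $|\Delta_h^{N+2}G_a(y)|\le C$ for $h\le h_*$. For an integer $l$, the operator $\Delta_{lh}^{N+2}$ is a sum of $l^{N+2}$ translates of $\Delta_h^{N+2}$. So all differences of order $N+2$ with nodes in $[-L,L]$ are uniformly bounded.

Whitney's (1957) theorem states that, on an interval, the uniform distance of a continuous function from the polynomials of degree less than $r$ is at most $C_r$ times the supremum of its $r$th differences. Hence $G_a$ is within a bounded distance of $\mathscr P$ on $[-L,L]$. The case $L=1$ shows that $G_a$ is bounded on $[-1,1]$. The approximating polynomial for $[-L,L]$ is then bounded on $[-1,1]$, and so on $[-L,L]$. □

**Proof of Theorem 4(b).** Take $\varepsilon(a)=a^2$. Lemma 11 says that every density point of $E$ is regular, and Lemma 8 applies. □

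Under (c), the sign of $b_a(x)$ is constant for small $a$, by continuity. After a further decomposition, and after multiplying $f$ by a constant, we may assume in addition to (11) that

$$\varepsilon(s)\le b_s(x)\le C_0\varepsilon(s)\qquad(x\in E,\ 0<s\le s_0).\tag{15}$$

**Lemma 12.** *Assume* (11) *and* (15), *and let $x_0$ be a density point of $E$. For all small $a$ and all $|y-x_0|\le Ma$,*

$$\frac1{\kappa C_0}\le\frac{a^2D(y,a)}{\varepsilon(a)}\le\frac{3C_0^2}\kappa .$$

**Proof.** By Lemma 11 and (3), $K_s*f_a$ stays locally bounded for each fixed $s$. By (15), so does $f_a1_{E_a}$. Every sequence $a\to0$ therefore has a subsequence along which

$$G_a\to\Gamma,\qquad f_a1_{E_a}\to g$$

in the weak-star topology of $L^\infty$ on each bounded interval.

*Step 1: the complement of $E_a$ contributes nothing in the limit.* We show that $\Gamma^{(N)}=g$. Fix $y$ and $h\le h_*$. On $\Omega=[-\frac12,\frac12]^N$ define $\pi(u)=y+h\sum u_i$, and let $B=\{u:\pi(u)\notin E_a\}$. Then $|B|\to0$.

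Fix a small $\delta$, depending only on $N$. As in Calderón and Zygmund (1952), take the maximal dyadic cubes $Q\subset\Omega$ with $|B\cap Q|>\delta|Q|$. They cover $B$ up to a null set, and their total volume is at most $|B|/\delta$. Once $|B|\le\delta$, each of them satisfies $|B\cap Q|\le2^N\delta|Q|$.

Let such a cube have side $r/h$, and let $z$ be the image of its center. The mean of $f_a\circ\pi$ over $Q$ is $r^{-N}\Delta_r^NG_a(z)$. The image of the uniform distribution on $Q$ has density at least $c_N/r$ on $[z,z+r/2]$, where $c_N>0$. For small $\delta$ it follows that $|[z,z+r/2]\setminus E_a|<r/8$. So there is an $s\in(0,r/4)$ with $z+s,z+2s\in E_a$.

By (12) and (14), the mean of $f_a\circ\pi$ over $Q$ is bounded, uniformly in $a$ and $Q$. So is the mean of $(f_a1_{E_a})\circ\pi$. Off the cubes these two functions agree almost everywhere. Therefore

$$h^{-N}\Delta_h^NG_a(y)=\int_\Omega(f_a1_{E_a})\circ\pi+O(|B|)\to\int_\Omega g\Big(y+h\sum u_i\Big)du .$$

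The left side stays locally bounded in $y$. Hence $h^{-N}\Delta_h^N\Gamma$ equals the right side almost everywhere. Letting $h\to0$ gives $\Gamma^{(N)}=g$ as distributions.

*Step 2: the limit is uniformly convex.* By Step 1, $1_{E_a}(K_s*f_a-f_a)$ tends weakly to $K_s*g-g$. For $s\le1$, let $e(s)$ be a limit point of $\varepsilon(as)/\varepsilon(a)$ along the subsequence. Then $e(1)=1$, and (15) gives

$$e(s)\le K_s*g-g\le C_0e(s)\quad\text{almost everywhere}.$$

The same inequalities hold everywhere for any mollification $\tilde g$ of $g$ by a smooth compactly supported probability density. Compare two points, divide by $s^2$ and let $s\to0$. We get

$$0\le\tilde g''(t)\le C_0\tilde g''(t')\quad\text{for all }t,t'.$$

Since $K\ge0$, Taylor's formula shows that $K*\tilde g(0)-\tilde g(0)$ is a value of $\frac12\kappa\tilde g''$. This value lies in $[1,C_0]$. Hence $1/C_0\le\frac12\kappa\tilde g''\le C_0^2$ everywhere, and the same bounds hold for the distribution $\frac12\kappa g''$.

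Finally,

$$a^2D(x_0+at,a)/\varepsilon(a)=\phi^{(N+2)}*G_a(t)\to\phi*g''(t)$$

uniformly for $|t|\le M$, because translation is continuous in $L^1$. Since the original sequence was arbitrary, the lemma follows. □

**Proof of Theorem 4(c).** Suppose that a set $E$ satisfying (11) and (15) has positive measure. Start the walk $S_j$ at one of its density points, and put $L_j=\varepsilon(h_j)/h_j^2$. With positive probability, $S_\infty$ is a density point of $E$. By Lemma 12 there are constants $c_2,C_2>0$, an index $j_0$ and an event $\Lambda$ of positive probability on which

$$c_2L_j\le D_j\le C_2L_j\qquad(j\ge j_0).\tag{16}$$

By Lévy's zero–one law we can choose $j_1\ge j_0$ so that the events

$$B_j=\{\mathbb P(\Lambda|\mathscr F_i)>1-2^{-M}\text{ for }j_1\le i\le j\}$$

decrease to an event $B_\infty$ of positive probability.

Each value of $\zeta_{j+1}$ has probability at least $2^{-M}$. So every atom of $\mathscr F_{j+1}$ contained in $B_j$ meets $\Lambda$. Thus (16), with index $j+1$, holds on all of $B_j$.

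Put $I_j=\mathbb E[D_j;B_j]$. Then $c_2\mathbb P(B_\infty)L_j\le I_j\le C_2L_j$ for $j>j_1$. The martingale property gives

$$I_j=I_{j+1}+\mathbb E[D_{j+1};B_j\setminus B_{j+1}],$$

and therefore

$$1\le I_j/I_{j+1}\le1+C\,\mathbb P(B_j\setminus B_{j+1}).$$

The probabilities on the right are summable. Hence $I_j\asymp1$, and so $L_j\asymp1$. Since $\varepsilon$ is monotone, $\varepsilon(a)\asymp a^2$. Condition (c) now implies (b), and the proof is complete. □

## 5. Concluding remarks

Three examples show the limits of these results.

First, neither a constant sign nor a lower bound for the bias implies (2). Construct a Cantor set of positive measure by removing, at step $j$, a middle interval of length $4^{-j}$ from each remaining interval. Let $f$ be the indicator of its complement. Every short interval of length $r$ meets the complement in measure at least a constant times $r^2$. So $b_a/a$ is bounded below by a positive constant on the whole Cantor set.

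Second, the exceptional set in Theorem 4(c) can have Hausdorff dimension arbitrarily close to one. If $P$ is a self-similar middle-interval Cantor set and $f=\operatorname{dist}(\cdot,P)^\alpha$ with $\alpha>0$, then $b_a\asymp a^\alpha$ on $P$.

Third, the exceptional set in Theorem 2, unlike that in Theorem 1, must depend on the bandwidths. Let $m(\mathbf y|\cdot)$ be strictly convex, with a singular distributional second derivative. Then $b_a$ is strictly increasing for small $a$, and $b_a=o(a^2)$ almost everywhere. At such a point the solutions of $na_nb_{a_n}^2=1$ satisfy $a_n\downarrow0$, $na_n\uparrow\infty$ and $na_n^5\to\infty$, yet $Z_n(\mathbf y|x)\to N(1,\sigma^2)$.

Our proofs use reflections of the line, the positivity of $K$, and its finite order of vanishing at $\pm1$. They do not cover multivariate covariates, kernels of higher order, or the Gaussian kernel.

## References

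ASH, J. M. (1967). Generalizations of the Riemann derivative. *Trans. Amer. Math. Soc.* **126** 181–199.

BERENS, H. (1971). On pointwise approximation of Fourier series by typical means. *Tôhoku Math. J.* **23** 147–153.

BUTZER, P. L. and NESSEL, R. J. (1971). *Fourier Analysis and Approximation.* Birkhäuser, Basel.

CALDERÓN, A. P. and ZYGMUND, A. (1952). On the existence of certain singular integrals. *Acta Math.* **88** 85–139.

CASTRO, A. J., LLORENTE, J. G. and NICOLAU, A. (2018). Oscillation of generalized differences of Hölder and Zygmund functions. *J. Geom. Anal.* **28** 1665–1686. arXiv:1610.08155.

GUNDY, R. F. (1966). Martingale theory and pointwise convergence of certain orthogonal series. *Trans. Amer. Math. Soc.* **124** 228–248.

HORVÁTH, L. and YANDELL, B. S. (1988). Asymptotics of conditional empirical processes. *J. Multivariate Anal.* **26** 184–206.

KHINTCHINE, A. (1927). Recherches sur la structure des fonctions mesurables. *Fund. Math.* **9** 212–279.

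MARCINKIEWICZ, J. (1936). Sur les séries de Fourier. *Fund. Math.* **27** 38–69.

MARCINKIEWICZ, J. and ZYGMUND, A. (1936). On the differentiability of functions and summability of trigonometrical series. *Fund. Math.* **26** 1–43.

MOZOLYAKO, P. and NICOLAU, A. (2019). Oscillation of functions in the Hölder class. arXiv:1905.04911.

PORTIER, F. (2021). Nearest neighbor empirical processes. arXiv:2110.15083.

PREISS, D. (1987). Geometry of measures in $\mathbb R^n$: Distribution, rectifiability, and densities. *Ann. of Math.* **125** 537–643.

STEIN, E. M. and ZYGMUND, A. (1964). On the differentiability of functions. *Studia Math.* **23** 247–283.

STUTE, W. (1984). Asymptotic normality of nearest neighbor regression function estimates. *Ann. Statist.* **12** 917–926.

STUTE, W. (1986). Conditional empirical processes. *Ann. Statist.* **14** 638–647.

WHITNEY, H. (1957). On functions with bounded $n$th differences. *J. Math. Pures Appl.* **36** 67–95.

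YANG, S.-S. (1981). Linear functions of concomitants of order statistics with application to nonparametric estimation of a regression function. *J. Amer. Statist. Assoc.* **76** 658–662.

ZYGMUND, A. (1959). *Trigonometric Series* **2**, 2nd ed. Cambridge Univ. Press.
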